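\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\hs}{h_{\rm Sep}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Sparse Covers for Symmetrized Product States\\
and the Complexity of Permutation-Invariant Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

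\begin{document}
\maketitle

\begin{abstract}
Symmetrized product states are the noncommutative version of sums of indicators. For every fixed local dimension, we show that the symmetrized product states of $n$ systems have an explicit proper $\epsilon$-cover in trace distance of size polynomial in $n$ and quasi-polynomial in $1/\epsilon$. The dependence on $\epsilon$ is optimal up to the constant in the exponent. We use the construction to approximate the trace distance from a permutation-invariant state to the fully separable states, again in fixed local dimension. For qubits the time is ${\rm poly}(n)\cdot 2^{O(L^2/\log L)}$, where $L=\log(1/\epsilon)$. This is nearly optimal: under the Exponential Time Hypothesis the second factor cannot be replaced by $2^{o(L^2/\log^3 L)}$. We also show that exact separability of permutation-invariant states of qubits is NP-hard under Turing reductions.
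\end{abstract}

\section{Introduction}

A {\em symmetrized product state of order $n$} is the state of $n$ quantum systems that are prepared independently, possibly in different states, and then shuffled. If the systems have density matrices $\rho_1,\ldots,\rho_n$ on $\CC^k$, this state is
$$\Sym(\rho_1,\ldots,\rho_n):=\frac1{n!}\sum_{\pi\in S_n}\rho_{\pi(1)}\otimes\cdots\otimes\rho_{\pi(n)}.$$
For $k=2$ and diagonal $\rho_i$ it carries the same information as the distribution of a sum of independent indicators, and trace distance becomes total variation distance. Daskalakis and Papadimitriou~\cite{DP} proved that these distributions have covers of size polynomial in $n$ and quasi-polynomial in $1/\epsilon$. We show that such covers exist whether or not the factors commute.

Throughout, $k\ge2$ is fixed and implied constants may depend on it. The factors come from a set $\cK$ of real dimension $D$. This is either the set of pure states ($D=2k-2$) or the set of all states ($D=k^2-1$). We write $\cS_n$ for the set of symmetrized products of $n$ states from $\cK$, and $\dtr$ for the trace distance. Logarithms are binary, $0<\epsilon\le1/4$, and
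$$L:=\log(1/\epsilon),\qquad \lambda:=L/\log L.$$

\begin{theorem}[Main Theorem]\label{thm:cover}
Fix $k$. For all $n\ge2$ and $\epsilon$, there is a set $\cS_{n,\epsilon}\subset\cS_n$ with the following properties.
\begin{enumerate}
\item Every state in $\cS_n$ is within trace distance $\epsilon$ of a state in $\cS_{n,\epsilon}$.
\item $|\cS_{n,\epsilon}|\le n^{O(1)}\cdot(1/\epsilon)^{O(\lambda^D)}$, and $\cS_{n,\epsilon}$ can be listed within a time bound of the same form.
\item Every state in $\cS_{n,\epsilon}$ has $O(\lambda^D+\log\log n)$ distinct factors.
\end{enumerate}
Moreover, for all sufficiently small $\epsilon$ there is an $n=\Theta(\lambda^D)$ for which every $\epsilon$-cover of $\cS_n$, proper or not, has size $(1/\epsilon)^{\Omega(\lambda^D)}$.
\end{theorem}

Our reason for wanting such covers is the detection of entanglement. A state of $n$ systems is {\em (fully) separable} if it is a mixture of product states. An operator is {\em permutation-invariant}, or PI, if it commutes with all permutations of the systems. An experiment that cannot address its particles individually sees only a PI state. Such a state has $n^{O(1)}$ parameters, and for qubits it can be reconstructed from quadratically many measurement settings~\cite{Tomo}. How hard is it then to tell whether the state is entangled, and by how much?

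A PI state is separable exactly when it is a mixture of symmetrized products of pure states. In the commuting case the corresponding convex set is a simplex, and there is nothing to compute. In general a separable decomposition may involve $n$ different factors, and searching over them directly takes time exponential in $n$. The construction behind Theorem~\ref{thm:cover} avoids this. Write $\dist(\rho)$ for the trace distance from $\rho$ to the separable states, and $\hs(H)$ for the maximum of $\tr(H\sigma)$ over separable $\sigma$. A PI operator is given to an algorithm by one rational entry for each orbit of matrix positions (Section~\ref{sec:prelim}).

\begin{theorem}\label{thm:alg}
Fix $k$. The following can be done deterministically in time polynomial in the input length times $2^{O(\lambda^{2k-2}\log L)}$.
\begin{enumerate}
\item Given a Hermitian PI operator $H$ with $\|H\|\le1$, find a product state $\sigma$ with $\tr(H\sigma)\ge\hs(H)-\epsilon$.
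\item Given a PI state $\rho$, compute $\dist(\rho)$ to within $\epsilon$. The algorithm also outputs an explicit separable mixture $\sigma$ and a Hermitian PI operator $H$ with $\|H\|\le1$ such that
$$\dtr(\rho,\sigma)-\epsilon\ \le\ \tfrac12\big(\tr(H\rho)-\hs(H)\big)\ \le\ \dist(\rho)\ \le\ \dtr(\rho,\sigma).$$
\end{enumerate}
\end{theorem}

For qubits the second factor in the running time is $2^{O(L^2/\log L)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a factor $O(\log^2L)$.

\begin{theorem}\label{thm:hard}
Let $k=2$.
\begin{enumerate}
\item Deciding whether a PI state is separable is NP-hard under polynomial-time Turing reductions.
\item Assume ETH. No deterministic algorithm approximates $\dist(\rho)$ for PI states $\rho$ to within $\epsilon$ in time polynomial in the input length times $2^{o(L^2/\log^3L)}$. The same holds for $\hs(H)$, for Hermitian PI operators with $\|H\|\le 1$. In particular, neither problem has a fully polynomial additive approximation scheme.
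\end{enumerate}
\end{theorem}

The degree of the polynomial in $n$ in Theorems~\ref{thm:cover} and~\ref{thm:alg} depends on $k$, and is large even for qubits. For $k\ge3$ we do not know whether the exponent $2k-2$ in Theorem~\ref{thm:alg} is optimal. Corollary~\ref{cor:depth} extends the algorithm to states of bounded entanglement depth.

Sections~\ref{sec:outline}--\ref{sec:outline-hard} explain the proofs and state two further results, Theorems~\ref{thm:sparse} and~\ref{thm:moments}. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects definitions and tools. The cover is constructed in Sections~\ref{sec:cover}--\ref{sec:moments}. Theorems~\ref{thm:alg} and~\ref{thm:hard} are proved in Sections~\ref{sec:alg} and~\ref{sec:hard}.

\subsection{Proof Outline and Additional Results}\label{sec:outline}

The cover and the algorithm come from a single structure theorem. It bounds the number of distinct factors, and also the number of bits needed to write down their multiplicities. Inside $\Sym(\cdot)$, the symbol $\sigma^w$ stands for $w$ copies of $\sigma$.

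\begin{theorem}[Sparse form]\label{thm:sparse}
Fix $k$. For all $n\ge2$ and $\epsilon$ there are explicit positive integers $W_1,\ldots,W_r$ with
$$r=O(\lambda^D+\log\log n),\qquad \sum_{j=1}^r\log(W_j+1)=O(\lambda^D\log L+\log n),$$
such that every state in $\cS_n$ is within trace distance $\epsilon$ of some $\Sym(\sigma_1^{w_1},\ldots,\sigma_r^{w_r})$, where $\sigma_j\in\cK$, $0\le w_j\le W_j$ and $\sum_jw_j=n$.
\end{theorem}

Theorem~\ref{thm:cover} follows by rounding each $\sigma_j$ to a grid whose mesh depends on $W_j$. For Theorem~\ref{thm:alg} we enumerate only the multiplicities and optimize over the $\sigma_j$ algebraically, which is faster than searching the cover.

Theorem~\ref{thm:sparse} rests on a moment matching theorem. It says that, once a small {\em reservoir} of factors is set aside, the other factors matter only through their first few moments. A {\em collection} is a finite multiset of states.

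\begin{theorem}[Moment matching]\label{thm:moments}
Fix $k$. There is $c>0$ such that the following holds for all sufficiently large $M$. Let $\cG$ be a collection of at most $M^2$ states, at pairwise trace distance at most $1/2$. Then $\cG$ has a partition $\cR\sqcup\cV$ with $|\cR|\le M$ such that, for every $d\ge64$ and every collection $\cV'$ of $|\cV|$ states satisfying
$$(C_d):\qquad\sum_{\rho\in\cV}\rho^{\otimes\ell}=\sum_{\rho\in\cV'}\rho^{\otimes\ell}\quad\text{for }\ell=1,\ldots,d,$$
we have
$$\dtr\big(\Sym(\cR,\cV),\Sym(\cR,\cV')\big)\le M^{k^2+2}\left(e^{-cM^{3/4}}+M^{-d/16}\right).$$
\end{theorem}

\begin{remark}\label{rem:poly}
For collections of equal size, $(C_d)$ says that every polynomial of degree at most $d$ in the entries of $\rho$ and their conjugates has the same sum over $\cV$ as over $\cV'$. For diagonal qubit states it is the power-sum condition of~\cite{DP}.
\end{remark}

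\subsection{Outline of Proofs of Theorems~\ref{thm:sparse} and~\ref{thm:moments}}

A symmetrized product is determined by its characteristic function $U\mapsto\prod_i\tr(\rho_iU)$ on the unitary group. If two states overlap and give different values to $\tr(\rho U)$, then they cannot both be close to eigenstates of $U$, so they damp this function. We fill the reservoir with extreme members of $\cG$. For each $U$, either the reservoir makes the characteristic function negligible, or the remaining values $\tr(\rho_iU)$ are so close together that a few moments determine their product. This gives Theorem~\ref{thm:moments}.

A critical point argument shows that any $d$ moments are matched by a collection with $O(d^D)$ distinct members. We replace $\cV$ by such a collection and repeat the construction inside the reservoir, whose size is the square root of the previous size. At size $M$ we need $d=O(1+L/\log M)$ moments. Hence only a few of the resulting multiplicities are large, which is what Theorem~\ref{thm:sparse} asserts.

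\subsection{Outline of Proof of Theorem~\ref{thm:hard}}\label{sec:outline-hard}

View $n$ qubits as points $a_1,\ldots,a_n$ in the complex plane. The expectation of an observable is a Hermitian form in {\em multi-affine} polynomials of the $a_i$. It therefore cannot directly contain a term such as $|a_i^2-1|^2$ that would confine a qubit to finitely many positions. It can, however, fix the first $J$ elementary symmetric polynomials of the $a_i$. Once these are fixed, $a_i^s$ is a multi-affine function of the {\em other} points for every $s\le J$. This lets us apply a potential with $\Theta(J^2)$ wells, each of which stores a bit.

The bits interact through only about $J$ further moments. We use the Chinese remainder theorem in $\ZZ[\ii]$ to pack about $J^2$ constraints into these moments, at about $J$ bits of precision each.

\subsection{Related Work}\label{sec:related}

The cover of~\cite{DP} was designed for anonymous games and was later applied to distribution learning~\cite{DDS}. Diakonikolas, Kane and Stewart~\cite{DKS1} reduced its size to $n(1/\epsilon)^{O(L)}$ and showed that this is optimal. Diagonal states in dimension $k$ correspond to Poisson multinomial distributions, whose covers were studied in~\cite{DKT,DDKT,DKS2}. The closest result to Theorem~\ref{thm:cover} is the bound $n^{O(1)}(1/\epsilon)^{O(\lambda^{k-1})}$ of~\cite{DKS2} for fixed $k\ge3$, with its matching lower bound. From that paper we take the idea of matching moments only where the Fourier transform is not already small. The classical results do not transfer by measuring each system, because inverting the measurement can expand distances by a factor exponential in $n$.

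Several other ingredients have precedents. Lemma~\ref{lem:degree} is a version of the degree principle for multisymmetric polynomials of G\"orlach, Riener and Wei{\ss}er~\cite{GRW}. Combining a degree principle with an algorithm for polynomial inequalities, in order to beat exhaustive search of a cover, is an idea from~\cite{DKS3}, where it is used for sums of indicators. Our reservoirs consist of barycentric spanners~\cite{AK}.

Separability is NP-hard when the local dimension grows~\cite{Gur,Gha}, even for diagonal symmetric states~\cite{Yu,Tura}. Harrow and Montanaro~\cite{HM} proved quasi-polynomial lower bounds for $\hs$ under ETH, also for growing dimension. In Theorem~\ref{thm:hard} the local dimension is two. For PI states of qubits, Schur--Weyl duality is routinely used to shrink the input~\cite{Mor}, and the spin squeezing inequalities of~\cite{TKGB} detect entanglement from first and second moments of the collective spin. States supported on the symmetric subspace are a much simpler special case. There the separable states are mixtures of tensor powers, and separability is a truncated moment problem~\cite{BBG}. Quantum de Finetti theorems~\cite{CKMR} give an approximate description of the same kind for marginals on a small fraction of the systems, but not for the whole state.

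Our reduction passes through a weighted form of the moments subset sum problem of Gandikota, Ghazi and Grigorescu~\cite{GGG}. Reading one parameter off the aggregate of the others is a device used for anonymous games in~\cite{DP09}. The last step, from optimization to membership, follows~\cite{Gur,Gha}. Liu~\cite{ZLiu} recently ruled out a fully polynomial scheme for equilibria of three-strategy anonymous games, assuming ETH for PPAD; we do not use that result.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. A cover of a set is {\em proper} if it is contained in the set.

\medskip\noindent{\em PI operators:} The {\em type} of a matrix position $(x,y)\in[k]^n\times[k]^n$ is the array $\nu_{ab}=|\{i:(x_i,y_i)=(a,b)\}|$. A PI operator $H$ has a common entry $H_\nu$ in all positions of type $\nu$, and the list of these $\binom{n+k^2-1}{n}$ entries is its input representation. Treating $U$ as a $k\times k$ matrix of indeterminates, we have
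\begin{equation}\label{eq:eval}
\tr\big(H\,\rho_1\otimes\cdots\otimes\rho_n\big)=\tr\big(H\,\Sym(\rho_1,\ldots,\rho_n)\big)=\sum_\nu H_\nu\cdot[U^\nu]\prod_i\tr(\rho_iU),
\end{equation}
where $[U^\nu]$ extracts the coefficient of $\prod_{a,b}U_{ab}^{\nu_{ab}}$. The same coefficients give the entries of $\Sym(\rho_1,\ldots,\rho_n)$.

\medskip\noindent{\em Block form:} By Schur--Weyl duality, $(\CC^k)^{\otimes n}\cong\bigoplus_\mu\CC^{d_\mu}\otimes\CC^{m_\mu}$. In this decomposition $U^{\otimes n}=\bigoplus_\mu\pi_\mu(U)\otimes I$, for inequivalent irreducible representations $\pi_\mu$ of the unitary group, and the PI operators are exactly the operators $\bigoplus_\mu X_\mu\otimes I$. In particular $\sum_\mu d_\mu^2\le(n+1)^{k^2-1}$. The {\em block form} of an observable is $\bigoplus_\mu H_\mu$, and that of a state is $\bigoplus_\mu m_\mu\rho_\mu$. Passing to block form preserves $\|H\|$, trace distances and $\tr(H\rho)$.

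\medskip\noindent{\em Angles:} Every pure state is $\psi\psi^*$ for a unit vector $\psi$ with real first coordinate. Every state is $TT^*$ for a triangular $T$ with real diagonal and $\|T\|_2=1$. In both cases $\cK$ is the image of a $D$-dimensional sphere under a quadratic map. Spherical coordinates therefore give a surjection $\theta\mapsto\sigma(\theta)$ from the torus $(\mathbb{R}/2\pi\ZZ)^D$ onto $\cK$, whose entries are trigonometric polynomials of degree at most $2$ in each angle. A grid of angles gives a $\delta$-net of $\cK$ with $O(\delta^{-D})$ elements.

\medskip We need four lemmas, which are proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:replace}
If $\cG,\cG',\cH$ are collections and $|\cG|=|\cG'|$, then
$$\dtr\big(\Sym(\cG,\cH),\Sym(\cG',\cH)\big)\le\dtr\big(\Sym(\cG),\Sym(\cG')\big).$$
\end{lemma}

\begin{lemma}\label{lem:inversion}
Every PI operator $X$ on $N$ systems satisfies $\|X\|_1\le(N+1)^{(k^2-1)/2}\max_U|\tr(XU^{\otimes N})|$, where $U$ ranges over the unitaries.
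\end{lemma}

\begin{lemma}\label{lem:pair}
Let $\rho,\rho'$ be states with $\dtr(\rho,\rho')\le1/2$, and let $U$ be unitary. Then $z=\tr(\rho U)$ and $z'=\tr(\rho'U)$ satisfy $|zz'|\le\exp(-|z-z'|^2/16)$.
\end{lemma}

\begin{lemma}\label{lem:degree}
For every $d\ge1$ and every collection $\cV$ of states in $\cK$, there is a collection $\cV'$ of $|\cV|$ states in $\cK$ that satisfies $(C_d)$ and has at most $(6dD+3)^D$ distinct members.
\end{lemma}

\subsection{Known Algorithmic Results}

\begin{fact}[\cite{Gij}]\label{fact:block}
For fixed $k$, one can convert between the entries of a PI operator and its block form in time polynomial in the input length and the number of bits of accuracy.
\end{fact}

We carry out linear algebra in block form to polynomially many bits, and suppress the resulting exponentially small rounding errors.

\begin{fact}[\cite{Ren}]\label{fact:renegar}
Consider $s$ polynomial equations and inequalities of degree at most $\Delta\ge2$ in $v$ real variables, with integer coefficients of at most $b$ bits. Their solvability can be decided in time $(s\Delta)^{O(v)}b^{O(1)}$.
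\end{fact}

\begin{fact}[\cite{Zin}]\label{fact:ogd}
On a compact convex set of Euclidean diameter $R$, against linear gains of norm at most $G$, online projected gradient ascent has average regret $O(RG/\sqrt T)$ after $T$ rounds.
\end{fact}

A {\em weak membership oracle with precision $\delta$} for a convex body answers membership queries correctly for all points farther than $\delta$ from the boundary.

\begin{fact}\label{fact:membership}
Let a convex body in $\mathbb{R}^N$ contain a given ball of radius $1/R$ and lie in the ball of radius $R$ about the origin. The maximum of a linear function of norm one over the body can be approximated to within $\epsilon$, deterministically, in each of the following ways.
\begin{enumerate}
\item[(a)] In time ${\rm poly}(N,\log(R/\epsilon))$, using a weak membership oracle with any requested precision~\cite[Section~4.3]{GLS}.
\item[(b)] In time ${\rm poly}(NR/\epsilon)$, using a weak membership oracle with precision $1/{\rm poly}(NR/\epsilon)$ (\cite[Chapter~2]{YLiu}; see also~\cite{Gha}).
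\end{enumerate}
\end{fact}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

\subsection{The Cover}

Apply Theorem~\ref{thm:sparse} with error $\epsilon/2$. For each $j$, take an $\epsilon/(2rW_j)$-net of $\cK$. Let $\cS_{n,\epsilon}$ consist of all states $\Sym(\sigma_1^{w_1},\ldots,\sigma_r^{w_r})$ with $0\le w_j\le W_j$, $\sum_jw_j=n$, and $\sigma_j$ in the $j$th net. By Lemma~\ref{lem:replace}, moving the factors of a sparse form to the nets, one at a time, costs at most $\sum_jw_j\epsilon/(2rW_j)\le\epsilon/2$. So $\cS_{n,\epsilon}$ is an $\epsilon$-cover, and
$$\log|\cS_{n,\epsilon}|=O\Big(\sum_j\log(W_j+1)+r\log(r/\epsilon)\Big)=O(\log n+L\lambda^D).$$
The last step uses $L\log\log n\le L^2+(\log\log n)^2$ and $L=O(\lambda^D)$, which holds because $D\ge2$. The cover is listed by running through the multiplicities and the grid angles.

\subsection{The Lower Bound}

There are Hermitian matrices $A_1,\ldots,A_D$ such that the image of $\cK$ under $x(\rho)=(\tr(A_l\rho))_{l\le D}$ contains a cube about the origin. For pure states, take the real and imaginary parts of $\rho_{21},\ldots,\rho_{k1}$ as the coordinates. For general states, take a basis of the traceless Hermitian matrices. Let $d=\lfloor c\lambda\rfloor$ for a small constant $c$, and let $n=d^D$.

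We first show that close states have close moments. Let two states in $\cS_n$ be at distance $\delta$, and let their factors have coordinates $x_i$ and $x_i'$. For $u\in\CC^D$ with all $|u_l|\le c'/n$, where $c'$ is small enough, the operator $(I+\sum_lu_lA_l)^{\otimes n}$ is within $1/2$ of the identity. Its expectations $\prod_i(1+u\cdot x_i)$ and $\prod_i(1+u\cdot x_i')$ are therefore within $1/2$ of $1$, and their natural logarithms differ by $O(\delta)$. The coefficient of $u^\alpha$ in the first logarithm is $\pm\frac{(|\alpha|-1)!}{\alpha!}\sum_ix_i^\alpha$. Cauchy's estimate gives
\begin{equation}\label{eq:closemoments}
\Big|\sum_ix_i^\alpha-\sum_i(x_i')^\alpha\Big|\le d^{O(d)}\delta\qquad\text{for }|\alpha|\le2Dd.
\end{equation}

Now let $g_1,\ldots,g_n$ be a $d\times\cdots\times d$ grid with spacing $\Omega(1/d)$ in the central half of the cube. For each vector $t\in[0,\epsilon^{1/4}]^n$ of integer multiples of $\epsilon^{1/2}$, choose factors with coordinates $x_i=g_i+t_ie_1$. This gives at least $\epsilon^{-n/4}$ states. Take $t\ne t'$, and let $j$ maximize $|t_j-t_j'|$. Let $\Lambda$ be the product Lagrange polynomial with $\Lambda(g_i)=\delta_{ij}$, and put $f(x)=\Lambda(x)^2\,(x-g_j)\cdot e_1$. Then $f$ has degree at most $2Dd$ and coefficients of size $d^{O(d)}$, and $\partial_1f(g_i)=\delta_{ij}$. Hence
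$$\Big|\sum_if(x_i)-\sum_if(x_i')\Big|\ge|t_j-t_j'|\big(1-d^{O(d)}\epsilon^{1/4}\big).$$
If $c$ is small, each factor $d^{O(d)}$ is at most $\epsilon^{-1/8}$, so the right side is at least $\epsilon^{1/2}/2$. By~\eqref{eq:closemoments}, the two states are at distance at least $\epsilon^{3/4}/2$, which exceeds $2\epsilon$ for small $\epsilon$. No ball of radius $\epsilon$ contains two of them. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

Partition $\cK$ into $O(1)$ cells of diameter at most $1/2$. Let $M_0=\lceil CL^{3/2}\rceil$ for a large constant $C$, and let $M_{t+1}=M_t^2$. Let $T$ be the least index with $M_T\ge n$, and put
$$d_t=\left\lceil16\left(k^2+4+L/\log M_t\right)\right\rceil.$$
If $C$ is large enough, then the bound of Theorem~\ref{thm:moments} with $M=M_t$ and $d=d_t$ is at most $2\epsilon/M_t^2$, for every $t$.

Fix a state in $\cS_n$ and a cell, and let $\cG_T$ be the collection of factors in that cell. For $t=T-1,\ldots,0$, apply Theorem~\ref{thm:moments} with $M=M_t$ to write $\cG_{t+1}=\cG_t\sqcup\cV_t$ with $|\cG_t|\le M_t$. Then replace $\cV_t$ by the collection $\cV_t'$ that Lemma~\ref{lem:degree} gives for $d=d_t$. The reservoir $\cG_t$ is still intact when this replacement is made. By Lemma~\ref{lem:replace}, the whole state therefore moves by at most $2\epsilon/M_t^2$. The sum of these errors over all $t$ and all cells is at most $\epsilon$, if $C$ is large.

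In each cell we are left with $\cG_0$ and the collections $\cV_t'$. For $\cG_0$ we provide $M_0$ indices $j$ with $W_j=1$. For $\cV_t'$ we provide $r_t=(6d_tD+3)^D$ indices with $W_j=M_{t+1}$. Since $\log M_t=2^t\log M_0\ge2^t\log L$, we have $r_t=O(1+(\lambda/2^t)^D)$. Also $M_0=O(\lambda^2)$ and $T=O(1+\log\log n)$, so $r=O(\lambda^D+\log\log n)$. Finally, if $T\ge1$ then $M_T<n^2$, and since $D\ge2$,
$$\sum_{t<T}r_t\log M_{t+1}=O\Big(\log M_T+\lambda^D\log M_0\sum_{t\ge0}2^{t-tD}\Big)=O(\log n+\lambda^D\log L).$$
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:moments}}\label{sec:moments}

If $|\cG|\le M$, take $\cV$ empty. Otherwise let $m=\lfloor M/(2k^2)\rfloor$ and repeat the following step $m$ times. Among the remaining states, choose the vertices of a simplex of maximum volume in their affine hull, and move these vertices to $\cR$. Each simplex has at most $k^2$ vertices. So $|\cR|\le M/2$, and the collection $\cV$ that remains at the end has $|\cV|\ge M/2$. By maximality and Cramer's rule, every member of $\cV$ is an affine combination of the vertices of each chosen simplex, with coefficients in $[-1,1]$.

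Fix a unitary $U$. Write $z(\rho)=\tr(\rho U)$ and $P_\cH=\prod_{\rho\in\cH}z(\rho)$, and note that $|z(\rho)|\le1$. By Lemma~\ref{lem:inversion}, it suffices to prove
\begin{equation}\label{eq:pointwise}
|P_\cR|\cdot|P_\cV-P_{\cV'}|\le2e^{-cM^{3/4}}+2M^{2-d/16}.
\end{equation}
Let $\Delta$ be the diameter of the set $\{z(\rho):\rho\in\cV\}$.

\medskip\noindent{\bf The case $\Delta>M^{-1/8}$.} By the bound on the affine coefficients, each chosen simplex has two vertices whose values $z$ differ by at least $\Delta/(2k^2)$. Lemma~\ref{lem:pair} gives
$$|P_\cR|\le\exp\big(-m\Delta^2/(64k^4)\big)\le e^{-cM^{3/4}},$$
and~\eqref{eq:pointwise} follows.

\medskip\noindent{\bf The case $\Delta\le M^{-1/8}$.} Let $z_0$ be the value of some member of $\cV$. By Remark~\ref{rem:poly},
$$\sum_{\rho\in\cV'}|z(\rho)-z_0|^{64}=\sum_{\rho\in\cV}|z(\rho)-z_0|^{64}\le M^2\Delta^{64}.$$
So $|z(\rho)-z_0|\le M^{-3/32}$ on both $\cV$ and $\cV'$. If $|z_0|<1/2$, then $|P_\cV|$ and $|P_{\cV'}|$ are at most $(3/4)^{M/2}$, which gives~\eqref{eq:pointwise}.

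If $|z_0|\ge1/2$, put $x(\rho)=z(\rho)/z_0-1$, so that $|x(\rho)|\le M^{-1/16}\le1/2$. Expand $\ln(1+x)$ as a power series. The terms of degree at most $d$ have equal sums over $\cV$ and $\cV'$, and hence
$$\Big|\sum_{\rho\in\cV}\ln(1+x(\rho))-\sum_{\rho\in\cV'}\ln(1+x(\rho))\Big|\le2M^2\sum_{\ell>d}M^{-\ell/16}\le2M^{2-d/16}.$$
Now use $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$ and $|P_\cV|,|P_{\cV'}|\le1$. They show that $|P_\cV-P_{\cV'}|\le2M^{2-d/16}$, which proves~\eqref{eq:pointwise}. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

\subsection{Optimization over Product States}

The value $\hs(H)$ is attained at a product of pure states. Apply Theorem~\ref{thm:sparse} to pure states, so that $D=2k-2$, with error $\epsilon/4$. Put $S=\sum_j\log(W_j+1)$. By~\eqref{eq:eval}, some sparse form has value at least $\hs(H)-\epsilon/2$. We run through the at most $2^S$ vectors of multiplicities. For each of them we maximize, to within $\epsilon/2$,
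$$p(\psi_1,\ldots,\psi_r)=\sum_\nu H_\nu\cdot[U^\nu]\prod_{j=1}^r(\psi_j^*U\psi_j)^{w_j}$$
over unit vectors $\psi_j\in\CC^k$. This is a real polynomial of degree at most $2W_j$ in each of the $2k$ real coordinates of $\psi_j$. It has $2^{O(S)}$ monomials, and can be written out in time $2^{O(S)}$ times a polynomial in the input length.

The total degree of $p$ is $2n$, which is too large for Fact~\ref{fact:renegar}. Let $B=\lceil L+\log n\rceil$. For each real coordinate $x$ of $\psi_j$, introduce variables $x_0=x$ and $x_{s+1}=x_s^B$ for as long as $B^{s+1}\le2W_j$. Rewrite each power of $x$ as a monomial in the $x_s$, using the base-$B$ digits of its exponent. There are now
$$v=O(r+S/\log B)\le B^{O(1)}$$
variables and $O(v)$ constraints, and all degrees are at most $vB$. By Fact~\ref{fact:renegar}, we can decide whether $p$ reaches a given threshold in time $B^{O(v)}=2^{O(r\log B+S)}$ times a polynomial in the input length. Bisection on the threshold, and then on each coordinate to accuracy $\epsilon/(Cn)$, finds the required unit vectors.

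It remains to bound $r\log B$. If $\log n\le L^{2D}$, then $\log B=O(\log L)$ and $r=O(\lambda^D)$. Otherwise $r=O(\sqrt{\log n})$ and $\log B=O(\log\log n)$. In both cases $r\log B+S=O(\lambda^D\log L+\log n)$, which proves part~1.

\subsection{The Distance to the Separable States}

Work in block form. Run online gradient ascent over the Hermitian PI operators of norm at most $1$. This set has Frobenius diameter $n^{O(1)}$, and one projects onto it by truncating eigenvalues. In round $t$, apply part~1 to the current operator $H_t$ and let $\sigma_t$ be the symmetrization of its output. The gain in that round is $H\mapsto\tr(H(\rho-\sigma_t))$.

By Fact~\ref{fact:ogd}, the average regret is at most $\epsilon$ after $T={\rm poly}(n/\epsilon)$ rounds. Let $\sigma$ and $H$ be the averages of the $\sigma_t$ and the $H_t$. Since $\hs$ is convex,
\begin{align*}
\|\rho-\sigma\|_1&\le\frac1T\sum_t\tr\big(H_t(\rho-\sigma_t)\big)+\epsilon\\
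&\le\frac1T\sum_t\big(\tr(H_t\rho)-\hs(H_t)\big)+2\epsilon\ \le\ \tr(H\rho)-\hs(H)+2\epsilon.
\end{align*}
This is the first inequality of part~2. The other two hold because $\|H\|\le1$ and $\sigma$ is separable. \qed

\medskip A state has {\em entanglement depth at most $b$} if it is a mixture of tensor products of states on at most $b$ systems each~\cite{SM}. The partition into blocks may vary within the mixture.

\begin{corollary}\label{cor:depth}
Fix $k$ and $b$. Both parts of Theorem~\ref{thm:alg} hold with the states of entanglement depth at most $b$ in place of the separable states, in time polynomial in the input length times $2^{L^{O(1)}}$.
\end{corollary}

\begin{proof}
Enumerate the number $n_s$ of blocks of each size $s\le b$. A PI observable is invariant under permutations of the blocks of size $s$. So these blocks may be replaced by their symmetrized product, of order $n_s$ and local dimension $k^s$. Search the $\epsilon/(2b)$-covers of Theorem~\ref{thm:cover} for all $s$ together. Candidates are evaluated by~\eqref{eq:eval}, with a factor $\psi^*U^{\otimes s}\psi$ for each block. Part~2 follows from part~1 as before.
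\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We reduce from positive 1-in-3 SAT with $m$ variables, each occurring in $O(1)$ clauses, and we assume that $m$ is large. This problem is NP-complete. By the sparsification lemma~\cite{IPZ} and the standard linear-size reductions, ETH implies that it cannot be solved in time $2^{c_0m}$, for some $c_0>0$.

Introduce nonnegative integer unknowns $y_{j,x}$, for $j\in[m]$ and $x\in\{0,1\}$. The instance is satisfiable exactly when we can have $y_{j,0}+y_{j,1}=1$ for every $j$, and $\sum_{j\in C}y_{j,1}=1$ for every clause $C$. These are $O(m)$ equations of the form
\begin{equation}\label{eq:system}
\sum_{(j,x)\in E}y_{j,x}=1,
\end{equation}
and each index $j$ occurs in $O(1)$ of them. The reduction has an integer parameter $1\le d\le\sqrt m$. Put
$$g=\lceil\sqrt m\,\rceil,\qquad J=36g,\qquad n=m+J,\qquad\tau=(m/d)\log m.$$

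\subsection{Packing the Equations into Moments}\label{sec:packing}

By greedy coloring, split the equations into $T=O(m/d)$ groups of at most $d$ equations, so that no index $j$ occurs in two equations of the same group. Let ${\rm pos}(E)\in[d]$ be the position of $E$ in its group. Give group $t$ its own prime $\ell_t\equiv1\pmod4$, with $n<\ell_t\le m^{O(1)}$, and a Gaussian prime $\pi_t$ with $|\pi_t|^2=\ell_t$. Thus $\ZZ[\ii]/(\pi_t)$ is the field with $\ell_t$ elements. Let $P=\prod_t\pi_t$.

Choose distinct Gaussian integers $\phi_1,\ldots,\phi_n$, called {\em sites}, with ${\rm Re}\,\phi_j=\lceil j/g\rceil$ and
$$\phi_j\equiv{\rm pos}(E)\pmod{\pi_t}\quad\text{whenever $j$ occurs in an equation $E$ of group $t$}.$$
These are $O(1)$ congruences on ${\rm Im}\,\phi_j$ with distinct prime moduli, so we can arrange $|\phi_j|\le m^{O(1)}$. The last $J$ sites occur in no equation, and we call them {\em auxiliary}.

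Let $c_{j,x}$ be the sum of $P/\pi_t$ over the groups $t$ that have an equation containing $(j,x)$. Define
$$\beta_s(y)=\sum_{j,x}y_{j,x}\,c_{j,x}\,\phi_j^s\qquad(0\le s<d).$$
Reducing modulo $\pi_t$ gives
$$\beta_s(y)\equiv\frac P{\pi_t}\sum_{E\text{ in group }t}{\rm pos}(E)^s\sum_{(j,x)\in E}y_{j,x}.$$
Suppose that $\sum_{j,x}y_{j,x}\le n$, so that each inner sum is less than $\ell_t$. The factor $P/\pi_t$ is invertible modulo $\pi_t$, and the Vandermonde matrix $({\rm pos}(E)^s)_{s,E}$ has full column rank. Hence $y$ solves~\eqref{eq:system} if and only if $\beta=\beta(y)$ satisfies
\begin{equation}\label{eq:congruence}
\beta_s\equiv\frac P{\pi_t}\sum_{E\text{ in group }t}{\rm pos}(E)^s\pmod{\pi_t}\qquad\text{for all }s,t.
\end{equation}

These congruences determine each $\beta_s$ modulo $P$. Moreover $|\beta_s(y)|\le nT|P|\max_j|\phi_j|^d\le|P|\,m^{O(d)}$. Call $\beta\in\ZZ[\ii]^d$ a {\em candidate} if it satisfies~\eqref{eq:congruence} and this size bound. There are $m^{O(d^2)}$ candidates, and we can list them in time $m^{O(d^2)}$. We will build one observable for each candidate $\beta$.

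From now on $A$ denotes a bound of the form $2^{O(\tau)}$, with an absolute implied constant, which may change from one occurrence to the next. For example, $|P|\le A$ and $m^{O(J+d)}\le A$. We set $\eta=2^{-\lceil C\tau\rceil}$, with $C$ so large that $A\eta\le1/100$ for each of the finitely many bounds $A$ below. None of these bounds depends on $C$.

\subsection{The Potential}

Let $Q(z)=\prod_{j>m}(z-\phi_j)$. For $j\le m$ and $x\in\{0,1\}$, define the {\em wells}
$$z_{j,x}=\phi_j+\eta^4c_{j,x}/Q(\phi_j).$$
Since $|Q(\phi_j)|\ge1$, each well is within $A\eta^4$ of its site.

The sites lie on at most $2g$ vertical lines, with at most $g$ sites on each. Let $\Lambda_j(z)$ be the product of two Lagrange polynomials: the one in ${\rm Re}\,z$ that selects the line of $\phi_j$, and the one in ${\rm Im}\,z$ that selects $\phi_j$ among the sites on that line. Then $\Lambda_j$ is real, has degree at most $3g-2$, and has coefficients at most $A$. Also $\Lambda_j(\phi_{j'})=\delta_{jj'}$ and $\sum_j\Lambda_j\equiv1$. Define
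$$\Phi(z)=\eta^{-20}\sum_{j\le m}\Lambda_j(z)^6|z-z_{j,0}|^2|z-z_{j,1}|^2+\eta^{-6}\sum_{j>m}\Lambda_j(z)^6|z-\phi_j|^2\ \ge0.$$
Its degree is at most $18g=J/2$. So $\Phi(z)=\sum_{r,s\le J/2}\Phi_{rs}z^r\bar z^s$, for a Hermitian matrix $(\Phi_{rs})$ with $\sum_{r,s}|\Phi_{rs}|\le A\eta^{-20}$.

\begin{claim}\label{claim:potential}
If $z$ is a well, or is within $A\eta^4$ of an auxiliary site, then $\Phi(z)\le A\eta^2$. Conversely, if $\Phi(z)\le2$, then $z$ is within $A\eta^5$ of a well or within $A\eta^3$ of an auxiliary site.
\end{claim}

\begin{proof}
In the first statement, the term of the nearby site is $0$ or at most $A\eta^2$. Every other site has $\Lambda_j(z)^6\le A\eta^{24}$ and contributes at most $A\eta^4$. For the converse, some $j$ has $|\Lambda_j(z)|\ge1/n$, because the $\Lambda_j$ sum to $1$. If $j\le m$, then $\min_x|z-z_{j,x}|^4\le2n^6\eta^{20}$. If $j>m$, then $|z-\phi_j|^2\le2n^6\eta^6$.
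\end{proof}

\subsection{The Objective Function}

For $a\in\CC^n$, define $\xi_s$ and $\chi_{i,s}$ by the formal power series
$$\frac{\prod_i(1-a_iu)}{\prod_j(1-\phi_ju)}=\sum_{s\ge0}\xi_su^s,\qquad\frac{\prod_{i'\ne i}(1-a_{i'}u)}{\prod_j(1-\phi_ju)}=\sum_{s\ge0}\chi_{i,s}u^s.$$
Both are multi-affine polynomials in $a$ of degree at most $s$, and their coefficients are at most $A$ when $s\le J+d$. We have $\xi_0=1$ and
\begin{equation}\label{eq:recurrence}
\chi_{i,s}=\sum_{r=0}^s\xi_r\,a_i^{s-r},\qquad\chi_{i,s+1}=a_i\chi_{i,s}+\xi_{s+1}.
\end{equation}
In particular, if $\xi_1=\cdots=\xi_J=0$, then $\chi_{i,s}=a_i^s$ for all $s\le J$.

For $0\le s<d$, let $f_s(z)=\sum_{r=1}^{J+d}f_{s,r}z^r$ be the polynomial with $f_s'(z)=z^sQ(z)$. Put $\Gamma_s=-\sum_rrf_{s,r}\xi_r$. Taking the logarithm of the first power series gives
$$\sum_ia_i^r-\sum_j\phi_j^r=-r\cdot[u^r]\ln\Big(\sum_s\xi_su^s\Big).$$
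Let $\zeta=\max_{1\le r\le J+d}|\xi_r|$. If $\zeta\le1$ and $r\le J+d$, the coefficient on the right differs from $\xi_r$ by at most $2^r\zeta^2$. Therefore
\begin{equation}\label{eq:test}
\sum_if_s(a_i)-\sum_jf_s(\phi_j)=\Gamma_s+O(A\zeta^2)\qquad\text{when }\zeta\le1.
\end{equation}

The objective function for the candidate $\beta$ is
$$F(a)=\eta^{-100}\sum_{s=1}^J|\xi_s|^2+\sum_{i=1}^nG_i+\eta^{-6}\sum_{s=J+1}^{J+d}|\xi_s|^2+\eta^{-10}\sum_{s=0}^{d-1}|\Gamma_s-\eta^4\beta_s|^2,$$
where
$$G_i=\eta\,|\chi_{i,J}|^2+\sum_{r,s\le J/2}\Phi_{rs}\,\chi_{i,r}\overline{\chi_{i,s}}.$$

\begin{lemma}[Completeness]\label{lem:complete}
If $y$ solves~\eqref{eq:system} and $\beta=\beta(y)$, then $F(a)\le1/2$ for some $a$ with $|a_j-\phi_j|\le1$ for all $j$.
\end{lemma}

\begin{proof}
For $j\le m$, let $a_j=z_{j,x}$, where $y_{j,x}=1$. Let $\widetilde Q(u)$ be the truncation to degree $J$ of the series $\prod_{j\le n}(1-\phi_ju)/\prod_{j\le m}(1-a_ju)$. The coefficients of the monic polynomial $z^J\widetilde Q(1/z)$ are within $A\eta^4$ of those of $Q$. On a circle of radius $\varrho\le1/2$ about an auxiliary site, $|Q|\ge2^{-J}\varrho$. By Rouch\'e's theorem, the roots of $z^J\widetilde Q(1/z)$ can be labeled $a_{m+1},\ldots,a_n$ so that $|a_j-\phi_j|\le A\eta^4$.

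With this choice $\prod_{j>m}(1-a_ju)=\widetilde Q(u)$, so $\xi_1=\cdots=\xi_J=0$. Hence $G_i=\eta|a_i|^{2J}+\Phi(a_i)\le A\eta$, by Claim~\ref{claim:potential}. Every $a_j$ is within $A\eta^4$ of $\phi_j$, so $\zeta\le A\eta^4$. Since $f_s'$ vanishes at the auxiliary sites, Taylor's formula shows that the left side of~\eqref{eq:test} is $\eta^4\beta_s(y)+O(A\eta^8)$. Thus $|\Gamma_s-\eta^4\beta_s|\le A\eta^8$. Altogether $F(a)\le A\eta\le1/2$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $\beta$ is a candidate and $F(a)\le1$ for some $a\in\CC^n$, then~\eqref{eq:system} has a solution.
\end{lemma}

\begin{proof}
The terms $G_i$ may be negative, so we first bound them from below. Put $\vartheta=\sum_{s=1}^J|\xi_s|$ and $R=\eta^{-22/J}\ge1$.

If $|a_i|\le R$, then for $r\le J/2$ we have $|a_i^r|\le\eta^{-11}$, and $|\chi_{i,r}-a_i^r|\le\eta^{-11}\vartheta$ by~\eqref{eq:recurrence}. Hence
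\begin{equation}\label{eq:near}
G_i\ge\Phi(a_i)-A\eta^{-42}(\vartheta+\vartheta^2).
\end{equation}
If $|a_i|>R$, run the recurrence in~\eqref{eq:recurrence} backwards from $J$. This gives $|\chi_{i,r}|\le\eta^{11}|\chi_{i,J}|+\vartheta$ for $r\le J/2$. Hence
\begin{equation}\label{eq:far}
G_i\ge\tfrac\eta2|\chi_{i,J}|^2-A\eta^{-20}\vartheta^2.
\end{equation}
It follows that
$$1\ge F(a)\ge\eta^{-100}\vartheta^2/J-A\eta^{-42}(\vartheta+\vartheta^2),$$
which forces $\vartheta\le\eta^{49}$.

The subtracted terms in~\eqref{eq:near} and~\eqref{eq:far} therefore sum to at most $1$. So each nonnegative term in the resulting lower bound on $F(a)$ is at most $2$. If $|a_i|>R$, then $|\chi_{i,J}|\ge(1-\vartheta)|a_i|^J\ge\eta^{-22}/2$, which contradicts $\frac\eta2|\chi_{i,J}|^2\le2$. We conclude that
$$\Phi(a_i)\le2\ \text{ for all }i,\qquad\zeta\le2\eta^3,\qquad|\Gamma_s-\eta^4\beta_s|\le2\eta^5.$$

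Assign each $a_i$ to a well or an auxiliary site as in Claim~\ref{claim:potential}, and let $\phi_{j(i)}$ be the corresponding site. Let $y_{j,x}$ be the number of points assigned to $z_{j,x}$. A point assigned to $z_{j,x}$ has $f_s(a_i)=f_s(\phi_j)+\eta^4c_{j,x}\phi_j^s+O(A\eta^5)$. A point assigned to an auxiliary site $\phi_j$ has $f_s(a_i)=f_s(\phi_j)+O(A\eta^6)$. So~\eqref{eq:test} becomes
$$\Big(\sum_if_s(\phi_{j(i)})-\sum_jf_s(\phi_j)\Big)+\eta^4\big(\beta_s(y)-\beta_s\big)=O(A\eta^5).$$
The first bracket, multiplied by $(J+d)!\le A$, is a Gaussian integer of modulus at most $A\eta^4<1$. It is therefore zero. Then $\beta_s(y)-\beta_s$ is a Gaussian integer of modulus at most $A\eta<1$, so it is zero too. Thus $\beta(y)$ satisfies~\eqref{eq:congruence}. Since $\sum_{j,x}y_{j,x}\le n$, the vector $y$ solves~\eqref{eq:system}.
\end{proof}

\subsection{The Observable}

Choose an integer $\kappa=m^{O(1)}$ with $\sum_j(|\phi_j|+1)^2\le\kappa^2/2$, and let
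$$|\Psi(a)\rangle=\bigotimes_{i=1}^n\big(|0\rangle+(a_i/\kappa)|1\rangle\big).$$
To a multi-affine polynomial $h=\sum_Sh_S\prod_{i\in S}a_i$ associate the functional $\langle h|=\sum_Sh_S\kappa^{|S|}\langle1_S|$, where $1_S$ is the indicator string of $S\subseteq[n]$. Then $\langle h|\Psi(a)\rangle=h(a)$.

The function $1-F$ is written above as a Hermitian combination of products $h\,\overline{h'}$ of multi-affine polynomials. Replacing each product by $|h'\rangle\langle h|$ gives a Hermitian operator $X$ with
$$\langle\Psi(a)|X|\Psi(a)\rangle=1-F(a).$$
Permuting the qubits fixes $\xi_s$ and $\Gamma_s$ and permutes the $\chi_{i,s}$, so $X$ is PI. All the polynomials have degree at most $J+d$, so $\|X\|\le A\eta^{-100}\le\eta^{-101}$.

The coefficient of $\prod_{i\in S}a_i$ in $\xi_s$ is $(-1)^{|S|}[u^{s-|S|}]\prod_j(1-\phi_ju)^{-1}$. Its coefficient in $\chi_{i',s}$ is the same if $i'\notin S$, and zero otherwise. The entries of $X$ therefore have rational real and imaginary parts, and can be computed in time polynomial in $m$.

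Put $H_\beta=\eta^{101}X$, so that $\|H_\beta\|\le1$. The point $a$ of Lemma~\ref{lem:complete} has $\|\Psi(a)\|^2\le e^{1/2}<2$. The normalized states $\Psi(a)$ are dense among the pure product states. So the two lemmas give:
\begin{itemize}
\item if the instance is satisfiable, then $\hs(H_\beta)\ge\eta^{101}/4$ for some candidate $\beta$;
\item otherwise $\hs(H_\beta)\le0$ for every candidate $\beta$.
\end{itemize}
Hence the instance is decided by $m^{O(d^2)}$ approximations of $\hs$ to within $\epsilon=\eta^{101}/10$, for which $L=\Theta(\tau)$.

\subsection{Completing the Proof}

\noindent{\bf Part 1.} Take $d=1$. There are polynomially many candidates, and $L$ is polynomial in $m$. For every Pauli string $Y\ne I$, the states $(I\pm Y)/2^n$ are separable. So the separable PI states contain a ball of radius $2^{-O(n)}$ about $I/2^n$, within the affine space of Hermitian PI operators of trace one. An algorithm that decides separability of PI states, together with a test of positivity in block form, is a weak membership oracle for this body. By Fact~\ref{fact:membership}(a), it lets us approximate each $\hs(H_\beta)$ to within $\epsilon$ in polynomial time.

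\medskip\noindent{\bf Part 2.} Take $d=\lfloor\gamma\sqrt{m/\log m}\rfloor$, with the constant $\gamma$ so small that the candidates can be listed in time $2^{c_0m/2}$. Then $L=\Theta(\sqrt m\log^{3/2}m)$, so $L^2/\log^3L=\Theta(m)$. An algorithm for $\hs$ with the stated running time would decide the instance in time $2^{c_0m/2+o(m)}$, contradicting ETH.

Now suppose that $\dist$ has such an algorithm. For a Hermitian PI operator $H$ with $\|H\|\le1$,
$$\hs(H)=\max_\rho\big(\tr(H\rho)-2\dist(\rho)\big),$$
where $\rho$ ranges over PI states. Indeed, $\tr(H\rho)\le\tr(H\sigma)+2\dtr(\rho,\sigma)$ for every separable $\sigma$, and the symmetrization of an optimal product state attains $\hs(H)$. The function being maximized is concave, is Lipschitz in trace distance, and takes values in $[-3,1]$. In block form, the convex body
$$\{(\rho,t):\rho\text{ is a PI state},\ -4\le t\le\tr(H\rho)-2\dist(\rho)\}$$
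satisfies the hypothesis of Fact~\ref{fact:membership} with $N,R=n^{O(1)}$. A test of positivity and an estimate of $\dist$ give a weak membership oracle for it. By Fact~\ref{fact:membership}(b), we can approximate $\hs(H_\beta)$ using ${\rm poly}(n/\epsilon)=2^{o(m)}$ estimates of $\dist$, each to accuracy $2^{-O(L)}$. Each estimate takes time $2^{o(m)}$, which again contradicts ETH. \qed

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Appending $\Sym(\cH)$ and then permuting all systems at random is a quantum channel. It maps $\Sym(\cG)$ to $\Sym(\cG,\cH)$ and $\Sym(\cG')$ to $\Sym(\cG',\cH)$. Channels do not increase trace distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inversion}]
Write $X=\bigoplus_\mu X_\mu\otimes I$ and $Y_\mu=m_\mu X_\mu$. Then $\tr(XU^{\otimes N})=\sum_\mu\tr(Y_\mu\pi_\mu(U))$. By Schur orthogonality, the mean of $|\tr(XU^{\otimes N})|^2$ under Haar measure is $\sum_\mu\|Y_\mu\|_2^2/d_\mu$. By Cauchy--Schwarz,
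$$\|X\|_1=\sum_\mu\|Y_\mu\|_1\le\sum_\mu\sqrt{d_\mu}\,\|Y_\mu\|_2\le\Big(\sum_\mu d_\mu^2\Big)^{1/2}\Big(\sum_\mu\|Y_\mu\|_2^2/d_\mu\Big)^{1/2}.$$
Finally, $\sum_\mu d_\mu^2\le(N+1)^{k^2-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
By Uhlmann's theorem and the Fuchs--van de Graaf inequality~\cite[Chapter~3]{Wat}, the two states have purifications $\psi,\psi'$ with $|\langle\psi',\psi\rangle|\ge1/2$. Let $V=U\otimes I$. Then $\|(V-z)\psi\|^2=1-|z|^2$ and $\|(V-z')^*\psi'\|^2=1-|z'|^2$. From
$$(z'-z)\langle\psi',\psi\rangle=\langle\psi',(V-z)\psi\rangle-\langle\psi',(V-z')\psi\rangle$$
we get $\frac12|z-z'|\le\sqrt{1-|z|^2}+\sqrt{1-|z'|^2}$. Hence $|z-z'|^2\le8(2-|z|^2-|z'|^2)$. Now apply $|z|\le\exp(-(1-|z|^2)/2)$ to both $z$ and $z'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Let $N=|\cV|$, $E=2dD+1$ and $h(\theta)=\sum_{j=1}^D\cos(E\theta_j)$. For $\gamma>0$, choose points $\theta^1,\ldots,\theta^N$ of the torus that minimize
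$$\sum_{\ell=1}^d\|Y_\ell\|_2^2+\gamma\sum_{i=1}^Nh(\theta^i),\qquad\text{where }Y_\ell=\sum_{i=1}^N\sigma(\theta^i)^{\otimes\ell}-\sum_{\rho\in\cV}\rho^{\otimes\ell}.$$
Freeze the $Y_\ell$ at their values at the minimizer. Every $\theta^i$ is then a critical point of the same function $q+\gamma h$, where $q(\theta)=2\sum_\ell\tr(Y_\ell\,\sigma(\theta)^{\otimes\ell})$. The function $q$ has degree at most $2d$ in each angle.

In the variables $w_j=e^{\ii\theta_j}$, the critical point equations read
$$w_j^E-w_j^{-E}=q_j(w)\qquad(j\in[D]),$$
where the $q_j$ are Laurent polynomials with all exponents in $[-2d,2d]$. Consider a solution in $(\CC\setminus\{0\})^D$, and let $R=\max_j\max(|w_j|,1/|w_j|)$. The equation of an index attaining the maximum gives $R^E-1\le C'R^{2dD}$, where $C'$ does not depend on the solution. So $R$ is bounded. The solutions thus form a compact affine variety, which must be finite. After clearing denominators, each equation has degree at most $3E$. By B\'ezout's inequality for isolated solutions, there are at most $(3E)^D$ of them. So the minimizer has at most $(6dD+3)^D$ distinct points.

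Comparing the minimizer with angles that represent $\cV$ itself gives $\sum_\ell\|Y_\ell\|_2^2\le2\gamma ND$. Let $\gamma\to0$ along a sequence for which the minimizers converge. The limit satisfies $(C_d)$, and passing to the limit does not increase the number of distinct points.
\end{proof}

\end{document}
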